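\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem,natbib}
\setlist[enumerate,1]{label={\textit{(\alph*)}},itemsep=0pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{\large\textsc{Memory Lower Bounds for Stochastic Bandit Convex Optimisation}}
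\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a learner for stochastic convex bandits that keeps $M\ll d^2$ bits between rounds has regret at least $d^{4/3}(d^2/M)^{2/3-\delta}\sqrt n$, up to logarithmic factors. Here $d$ is the dimension, $\delta>0$ is any constant and the horizon $n$ exceeds a polynomial in $d$. Matching the $d^{1.5}\sqrt n$ regret of the second-order method of Lattimore and Gy\"orgy therefore takes $d^{7/4-o(1)}$ bits, and nearly linear memory forces regret $d^{2-o(1)}\sqrt n$.
\end{abstract}

\section{Introduction}
Let $\cF$ be the set of convex $1$-Lipschitz functions $f:\R^d\to\R$ that have a minimiser $x_\star$ in the euclidean unit ball. In round $t=1,\dots,n$ a learner plays $X_t\in\R^d$ and is told $Y_t=f(X_t)+\varepsilon_t$, where $f\in\cF$ is unknown and the $\varepsilon_t$ are independent standard Gaussians. Its regret is $\Reg_n=\sum_{t=1}^n(f(X_t)-f(x_\star))$.

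The method of \citet{LG23} has regret $[d^{1.5}\sqrt n+d^3]\polylog(n,d)$ in this setting. It samples from a Gaussian and stores the full $d\times d$ covariance matrix. Could a diagonal matrix, a low-rank sketch or some other small summary do as well? Say that a learner uses \emph{$M$ bits} if it has the form
\begin{align*}
X_t=\phi_t(\omega_{t-1},\xi)\,,\qquad \omega_t=\psi_t(\omega_{t-1},Y_t,\xi)\in\{0,1\}^M\,,
\end{align*}
where $\omega_0$ is fixed, $\phi_t$ and $\psi_t$ are arbitrary measurable maps and $\xi$ is an independent random tape. Only the state carried between rounds is charged. Computation, the clock, the precision of the actions and repeated reading of the tape are free. Our main result shows that a small memory has a polynomial price in the leading term of the regret.

\begin{theorem}\label{thm:main}
For every integer $J\ge2$ there is a $c>0$ with the following property. Suppose that $d\ge2$, $n\ge d^{2J+1}$ and $d\le M\le cd^2/\log n$, and fix a learner that uses $M$ bits.
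\begin{enumerate}
\item There is an $f\in\cF$ for which, with probability at least $3/4$,
\begin{align*}
\Reg_n\ge\frac{c\,d^{4/3}\sqrt n}{(\log n)^{3/2}}\left(\frac{d^2}{M}\right)^{\frac23-(\frac23)^J}.
\end{align*}
\item There is an $f\in\cF$ for which, with probability at least $3/4$,
\begin{align*}
\min_{t\le n}f(X_t)-f(x_\star)\ge\frac{c\,d^{5/4}}{\sqrt n\,\log n}\left(\frac{d^2}{M}\right)^{\frac14-(\frac12)^{J+1}}.
\end{align*}
\end{enumerate}
\end{theorem}

The strongest earlier lower bounds that we know of, with or without a limit on memory, are $d^{4/3}\sqrt n$ for the regret and $d^{5/4}/\sqrt n$ for the error, up to logarithmic factors \citep{RH26}. Theorem~\ref{thm:main} improves both by a power of $d$ whenever $M\le d^{2-\Omega(1)}$. Already $J=2$ and $n=d^5$ give $d^{14/9}\sqrt n$ for nearly linear memory, which exceeds the regret of the second-order method.

The idea is to hide the minimiser behind a sequence of walls. Learning about one wall requires many directions that run along the previous wall. A learner with little memory cannot keep these directions and has to find them again and again. Letting $J$ grow gives a trade-off between exponents.

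\begin{corollary}\label{cor:main}
Let $1\le\beta<2$ and consider a family of learners, one for each $d$ and $n$, that use $d^\beta\polylog(n,d)$ bits.
\begin{enumerate}
\item If $\E[\Reg_n]\le[d^\gamma\sqrt n+\poly(d)]\polylog(n,d)$ for all $f\in\cF$, then $3\gamma+2\beta\ge8$.
\item If $\E[f(X_n)]-f(x_\star)\le[\sqrt{d^\gamma/n}+\poly(d)/n]\polylog(n,d)$ for all $f\in\cF$, then $2\gamma+\beta\ge7$.
\end{enumerate}
\end{corollary}

Thus regret $d^{1.5}\sqrt n$ requires $\beta\ge7/4$. A learner that stores polylogarithmically many vectors to polylogarithmic precision cannot beat the exponent of $d$ in $d^2\sqrt n$ regret, or in $d^3/\varepsilon^2$ sample complexity.

\paragraph{Related work}
Gradient descent with one-point estimates stores $O(d)$ numbers and has regret of order $\sqrt d\,n^{3/4}$ \citep{FKM05}. The standard methods with $\sqrt n$ regret for general convex losses maintain an ellipsoid or a covariance matrix \citep{AFHKR13,LG23,FHLM24,BJLR26}. \citet{HPGS16} identified an obstacle for gradient methods, which applies to analyses that see the gradient estimator only through its bias and variance. Our bounds apply to the learners themselves.

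Without a limit on memory, the bounds of \citet{LG23} have recently been improved. \citet{ODG26} obtain sample complexity $\tilde O(d^{2+1/\sqrt2}/\varepsilon^2)$ and report a regret bound of $\tilde O(d^{1.409}\sqrt n)$ on the ball, due to Peng and Wu. Corollary~\ref{cor:main} also holds on the ball (Section~\ref{sec:disc}) and shows that these rates require $\beta>1.58$ and $\beta>1.88$, respectively. Table~\ref{tab:sota} lists the bounds most relevant here.

\citet{WS19} asked how memory affects the number of exact first-order queries in convex optimisation. Lower bounds were proved by \citet{MSSV22}, \citet{BZJ23}, \citet{CP23} and \citet{MNS26}. These are bounds of size $\poly(d)$ on the number of queries and do not address the coefficient of $\sqrt n$ in the regret. For feasibility problems, \citet{Bla24} proved bounds that are polynomial in the inverse accuracy, using a separation oracle that changes over time; see also \citet{YB26}. In stochastic bandits with finitely many arms, a constant number of words suffices for nearly optimal regret \citep{LPSY18}.

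Several ingredients of our proof are borrowed. Hiding a linear term inside an unknown tube is the idea of \citet{RH26}, and with a single wall our loss is a variant of theirs. The principle that a small memory cannot hold many robustly independent vectors near the kernel of a random matrix is due to \citet{MSSV22}. Nested walls and the recursive counting of time intervals come from \citet{Bla24}. Our contribution is to make such a recursion work for one fixed convex function. Noise takes the place of the changing oracle, and we need a bound on the rate of learning that survives arbitrary information already in memory.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|llll|}
\hline
\textbf{Authors}&\textbf{Bound}&\textbf{Memory}&\textbf{Regret}\\\hline
\citet{FKM05}&upper&$O(d)$ numbers&$\sqrt d\,n^{3/4}$\\
\citet{LG23}&upper&$O(d^2)$ numbers&$d^{3/2}\sqrt n$\\\hline
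\citet{DHK08}&lower&unlimited&$d\sqrt n$\\
\citet{RH26}&lower&unlimited&$d^{4/3}\sqrt n$\\
\textbf{This work}&lower&$M$ bits&$d^{8/3-\delta}M^{-2/3}\sqrt n$\\\hline
\end{tabular}
\caption{\small Memory and regret at long horizons, without logarithmic factors.}\label{tab:sota}
\end{table}

\paragraph{Notation}
We write $\norm\cdot$ for the euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm and $\id$ for the identity matrix. The span of an empty list is $\{0\}$. An \emph{interval} is a set of consecutive rounds. To \emph{clip} a number to $[a,b]$ is to replace it by the nearest point of $[a,b]$.

\paragraph{Constants}
The integer $J\ge2$ is fixed and $L=\log n$. The positive constants $c,c_0,c_1,c_2$ depend only on $J$, and $c$ may change from line to line. We assume throughout that $n\ge d\ge2$ and $d\le M\le c_0d^2/L$, where $c_0$ is suitably small. This implies $d\ge L/c_0$, so $d$ and $n$ may be taken larger than any constant.

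\section{Loss function}\label{sec:loss}
Let
\begin{align*}
m=\left\lfloor\frac d{2J}\right\rfloor,\qquad
\kappa=6\sqrt J\,,\qquad
k=\left\lceil\frac{8M}m\right\rceil,\qquad
\alpha=\sqrt{\frac{4000L}m}\,,\qquad
B=\left\lfloor\frac1{k\alpha^2}\right\rfloor.
\end{align*}
We have $d/(4J)\le m\le d/4$ and $k\le9M/m$. Hence, for small enough $c_0$,
\begin{align}\label{eq:par}
\alpha\le\frac12\,,\qquad k\le d\,,\qquad 1\le B\le d\,,\qquad B\ge\frac{cd^2}{ML}\,,\qquad kB\ge\frac{cd}L\,.
\end{align}
Let $A_1,\dots,A_J\in\R^{m\times d}$ have independent $\cN(0,1/m)$ entries and let $u\sim\cN(0,\id/d)$. These are independent of each other, the tape and the noise. Given slopes
\begin{align}\label{eq:slopes}
\frac1{2\kappa}\ge h_1\ge h_2\ge\dots\ge h_{J+1}>0\,,
\end{align}
put $K_1=1$ and $K_j=h_{j-1}/h_j$ for $2\le j\le J+1$. The loss is
\begin{align}\label{eq:f}
f(x)=\max\Big\{2\kappa h_1(\norm x-1),\ h_1\norm{A_1x},\ \dots,\ h_J\norm{A_Jx},\ h_{J+1}\big(\tfrac12-\ip{u,x}\big)\Big\}\,.
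\end{align}
We call $h_j\norm{A_jx}$ the \emph{$j$th wall}. Let $\Pi$ be the orthogonal projection onto $\bigcap_j\ker A_j$. The instance is \emph{regular} if $\norm{A_j}\le\kappa$ for all $j$, $\norm u\le2$ and $\norm{\Pi u}\ge1/2$. In that case $f$ is convex, non-negative and $2\kappa h_1$-Lipschitz, and it vanishes at $x_\star=\Pi u/\norm{\Pi u}$. So $f\in\cF$ and $\Reg_n=\sum_tf(X_t)$. Regularity is typical (proof in Appendix~\ref{app:conc}).

\begin{lemma}\label{lem:regular}
The instance is regular with probability at least $1-(J+2)e^{-d/32}$.
\end{lemma}

The following informal remarks explain the construction. They ignore logarithms and are not used in the proof.
\begin{enumerate}
\item Wall $j$ attains the maximum only within distance about $1/K_j$ of $\ker A_{j-1}$. To study it, the learner must either make perturbations of that size or find directions close to $\ker A_{j-1}$.
\item Finding $k$ directions close to $\ker A_j$ takes $kd$ bits of information about $A_j$. This is more than the memory holds, so a constant fraction of it must be collected afresh every time.
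\item With small perturbations, a round costs $h_j$ and yields $h_j^2/(dK_j^2)$ bits. The $kd$ bits then cost regret $kd^2K_j^2/h_j$.
\item The restriction of wall $j$ to a $k$-dimensional subspace is described by $k^2$ numbers. With large perturbations, the learner therefore needs about $B\approx d/k$ such subspaces along wall $j-1$.
\item Equating the costs of the two options gives $K_j^3=BK_{j-1}^2$, so $K_j$ approaches $B$. The factor $B^{2/3}$ in the regret comes from one more such balance at the linear piece.
\end{enumerate}

\section{Surrogate observations}\label{sec:sur}
To show that a learner knows little about a parameter, we approximate the losses it observed using a short hint about that parameter. Arguments by description length are familiar from adaptive data analysis \citep{DFHPRR15}. We need the following version for Gaussian noise.

Let $\theta$ have law $\pi$. For $t\ge s$ suppose that $Y_t=f_\theta(X_t)+\varepsilon_t$, where the noise is independent of $\theta$ and $X_t$ is a fixed function of $Y_s,\dots,Y_{t-1}$. A \emph{hint} specifies a final round $\tau\ge s$ and two kinds of measurable rule, neither of which has access to $\theta$:
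\begin{enumerate}
\item for each $s\le t<\tau$, a \emph{surrogate loss} $\hat f_t\in\R$, computed from $Y_s,\dots,Y_{t-1}$;
\item a \emph{target set} $S$ of parameters, computed from $Y_s,\dots,Y_{\tau-1}$.
\end{enumerate}

\begin{lemma}\label{lem:hint}
Let $H>0$ and fix a family of at most $e^{H/8}$ hints whose target sets always satisfy $\pi(S)\le e^{-H}$. The probability that some hint in the family satisfies
\begin{align*}
\theta\in S\qquad\text{and}\qquad\sum_{t=s}^{\tau-1}\big(f_\theta(X_t)-\hat f_t\big)^2\le\frac H4
\end{align*}
is at most $e^{-H/4}$.
\end{lemma}

The proof is in Appendix~\ref{app:hint}. The surrogate for a wall $A\in\R^{m\times d}$ uses a positive definite matrix $\Sigma$ in place of $A^\top A$. The hint corrects $\Sigma$ only when it makes a large error. This lazy scheme follows \citet{HR10}, here with log-determinant updates of the kind studied by \citet{KSD09}.

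For a symmetric matrix $T$, let $\norm T_\Sigma=\norm{\Sigma^{1/2}T\Sigma^{1/2}}_F$. We say that $\Sigma$ \emph{fails the test $T$ with sign $\sigma\in\{\pm1\}$} if
\begin{align*}
\sigma\tr\big(T(A^\top A-\Sigma)\big)>\alpha\norm T_\Sigma\,,
\end{align*}
and that it \emph{passes} if it fails with neither sign. The \emph{correction} $(T,\sigma)$ replaces $\Sigma$ by $\Sigma_+$, where
\begin{align*}
\Sigma_+^{-1}=\Sigma^{-1}-\frac{\sigma\alpha}{2\norm T_\Sigma}\,T\,,
\end{align*}
and $\Sigma_+=\Sigma$ if $T=0$. Applying a correction does not require knowledge of $A$. Progress is measured by
\begin{align*}
\ell_A(\Sigma)=\frac m2\Big[\log\det\Sigma^{-1}-\tr\big((\Sigma^{-1}-\id)A^\top A\big)\Big]\,,
\end{align*}
which vanishes at $\Sigma=\id$. We use three properties (proof in Appendix~\ref{app:correct}).

\begin{lemma}\label{lem:correct}
Let $\Sigma$ be a fixed positive definite matrix.
\begin{enumerate}
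\item If $A$ has independent $\cN(0,1/m)$ entries, then $\bbP(\ell_A(\Sigma)\ge H)\le e^{-H}$.
\item Every correction gives a positive definite $\Sigma_+$. If $\Sigma$ fails $T$ with sign $\sigma$, then the correction $(T,\sigma)$ satisfies $\ell_A(\Sigma_+)\ge\ell_A(\Sigma)+m\alpha^2/8$.
\item If $x=v+w$ and $\Sigma$ passes the tests $xx^\top$, $ww^\top$ and $xw^\top+wx^\top$, then
\begin{align*}
\Big|\norm{Ax}^2-\big(\norm{Av}^2+2x^\top\Sigma w-w^\top\Sigma w\big)\Big|\le4\alpha\norm{Ax}\norm{Aw}+2\alpha\norm{Aw}^2\,.
\end{align*}
\end{enumerate}
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}
Run the learner on the random loss \eqref{eq:f}. Until Step 5 the slopes are arbitrary subject to \eqref{eq:slopes}. We track how often the learner finds $k$ independent directions along a wall, and how much signal it collects by small perturbations.

\begin{definition}
For $1\le j\le J$, a \emph{$j$-chain} is a sequence of rounds $t_1<\dots<t_k$ such that
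\begin{align*}
\dist\big(X_{t_i},\spn(X_{t_1},\dots,X_{t_{i-1}})\big)>5\norm{A_jX_{t_i}}\qquad\text{for all }i\le k\,.
\end{align*}
For an interval $I$, let $N_j(I)$ be the largest number of disjoint subintervals of $I$ that each contain a $j$-chain, and let $N_0(I)=0$. For $1\le j\le J+1$, let
\begin{align*}
E_j(I)=\frac1{K_j^2}\sum_{t\in I}f(X_t)^2\,\mathbf 1\big(f(X_t)\le2\kappa h_j\big)\,.
\end{align*}
We omit $I$ when it is $\{1,\dots,n\}$.
\end{definition}

Actions chosen without knowledge of $A_j$ are very unlikely to form a chain (proof in Appendix~\ref{app:conc}).

\begin{lemma}\label{lem:chain}
For fixed $x_1,\dots,x_k\in\R^d$, the probability that $\dist(x_i,\spn(x_1,\dots,x_{i-1}))>5\norm{A_jx_i}$ for all $i\le k$ is at most $e^{-km}$.
\end{lemma}

\paragraph{Step 1: Splitting the actions}
We write each action as a low-dimensional part plus a short remainder. To \emph{split by wall $j$ from round $s$}, start with an empty list and do the following in each round $t\ge s$. First, if the list has $k$ entries, empty it. Next, if the distance from $X_t$ to the span of the list exceeds $5\norm{A_jX_t}$, append $X_t$. Finally, let $v_t$ be the projection of $X_t$ onto the span of the list and put $w_t=X_t-v_t$. We denote the Gram--Schmidt basis of the current list by $e_1,e_2,\dots$.

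Whether or not $X_t$ was appended,
\begin{align}\label{eq:w}
\norm{w_t}\le5\norm{A_jX_t}\le\frac{5f(X_t)}{h_j}\,.
\end{align}
Each full list is a $j$-chain, and successive lists occupy disjoint intervals. So for an interval $I$ that starts at $s$,
\begin{align}\label{eq:append}
N_j(I)<B\quad\Longrightarrow\quad\text{at most $kB$ actions are appended during $I$}\,.
\end{align}
The splitting depends only on $A_j$ and the actions since round $s$. When splitting by wall $0$, the list stays empty and $w_t=X_t$.

\paragraph{Step 2: The cost of a chain}
The next lemma is the heart of the proof and the only place where the memory bound is used. It says that every chain has to be paid for within its own interval, however many chains were found before.

\begin{lemma}\label{lem:wall}
If $c_1$ is small enough, then the following holds with probability at least $1-Jne^{-M}$. For every $1\le j\le J$ with $\norm{A_j}\le\kappa$ and every interval $I$ that contains a $j$-chain,
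\begin{align*}
N_{j-1}(I)\ge B\qquad\text{or}\qquad E_j(I)\ge\frac{c_1kd^2}L\,.
\end{align*}
\end{lemma}

\begin{proof}
Fix $j$, a round $s$ and a state $\omega\in\{0,1\}^M$. Consider the run that starts in round $s$ from the state $\omega_{s-1}=\omega$ and uses the same loss, tape and noise as the real run. From round $s$ onwards the real run coincides with one of these $2^M$ restarted runs. By a union bound over $j$, $s$ and $\omega$, it suffices to show that with probability at most $e^{-2M}$ the restarted run violates the claim for this $j$ on an interval starting at $s$. The rest of the proof concerns the restarted run.

Condition on $\xi$, $u$ and $(A_i)_{i\ne j}$. The remaining parameter $A=A_j$ still has independent Gaussian entries, because $\omega$ is fixed. Write $f(x)=\max\{g(x),h_j\norm{Ax}\}$, where $g\ge0$ is the maximum of the other pieces in \eqref{eq:f} and is now a fixed function. Split by wall $j-1$ from round $s$. Then $X_t$, $v_t$, $w_t$ and the list in round $t$ are functions of $Y_s,\dots,Y_{t-1}$. The \emph{tests of round $t$} are $X_tX_t^\top$, $w_tw_t^\top$ and $X_tw_t^\top+w_tX_t^\top$.

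\medskip\noindent\textit{The hints.}
Let $U=\lceil8k/\alpha^2\rceil\le9k/\alpha^2$. A hint is given by:
\begin{enumerate}[label=\textit{(\arabic*)}]
\item a sequence of $k^2B$ multiples of $n^{-2}$ in $[-\kappa^2,\kappa^2]$;
\item a sequence of at most $U$ triples, each naming a round, one of its three tests and a sign;
\item a final round $\tau$, together with either $k$ distinct rounds in $[s,\tau]$ or a blank.
\end{enumerate}
The three parts take at most $n^{4k^2B}$, $n^{2U}$ and $n^{k+2}$ values. Since $kB\le\alpha^{-2}$, the logarithm of the number of hints is at most $25kL/\alpha^2\le km/8$.

The surrogate losses of a hint are computed as follows. Start with $\Sigma=\id$. If $X_t$ is appended as the $i$th entry of the list, read the next $i$ numbers of part \textit{(1)} and store them as $G_{il}=G_{li}$ for $l\le i$. Use zeros if the numbers have run out. Then apply, in order, the corrections in part \textit{(2)} that name round $t$. Let $q_t$ be the result of clipping
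\begin{align*}
\sum_{i,l}G_{il}\ip{v_t,e_i}\ip{v_t,e_l}+2X_t^\top\Sigma w_t-w_t^\top\Sigma w_t
\end{align*}
to $[0,\kappa^2\norm{X_t}^2]$, where the sum is over the current basis. Set $\hat f_t=\max\{g(X_t),h_j\sqrt{q_t}\}$.

If part \textit{(3)} lists $k$ rounds, the target $S$ is the set of matrices with respect to which the actions in those rounds form a chain. Otherwise $S=\{A':\ell_{A'}(\Sigma)\ge km\}$, with $\Sigma$ taken after the corrections of round $\tau$. By Lemmas~\ref{lem:chain} and~\ref{lem:correct}(a), $\pi(S)\le e^{-km}$ in both cases.

\medskip\noindent\textit{A violation yields a good hint.}
Suppose that $\norm A\le\kappa$ and that $I=[s,s']$ contains a $j$-chain, while $N_{j-1}(I)<B$ and $E_j(I)<c_1kd^2/L$. By \eqref{eq:append}, part \textit{(1)} is long enough to arrange that
\begin{align}\label{eq:gram}
|G_{il}-\ip{Ae_i,Ae_l}|\le n^{-2}
\end{align}
throughout $I$. To build part \textit{(2)}, go through the rounds of $I$ in order. While $\Sigma$ fails a test of the current round, record that test and its sign and apply the correction.

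If a $U$th correction is recorded, stop immediately, let $\tau$ be the current round and choose the blank. Lemma~\ref{lem:correct}(b) then gives $\ell_A(\Sigma)\ge Um\alpha^2/8\ge km$. Otherwise let $\tau=s'$ and list the rounds of a $j$-chain. In either case $A\in S$, and for every $s\le t<\tau$ the matrix $\Sigma$ used in $q_t$ passes all three tests of round $t$.

\medskip\noindent\textit{Accuracy of the surrogate.}
Fix such a $t$ and write $F=f(X_t)$ and $\delta_t=|F-\hat f_t|$. Both $h_j\norm{AX_t}$ and $h_j\sqrt{q_t}$ are at most $\kappa h_j\norm{X_t}$. Hence $\delta_t=0$ whenever $g(X_t)\ge\kappa h_j\norm{X_t}$. This holds if $\norm{X_t}\ge2$, by the first piece of \eqref{eq:f}. It also holds if $\norm{X_t}<2$ and $F>2\kappa h_j$.

Suppose then that $\norm{X_t}<2$ and $F\le2\kappa h_j$. With $\rho=5\kappa/K_j$ we have
\begin{align*}
h_j\norm{AX_t}\le F\qquad\text{and}\qquad h_j\norm{Aw_t}\le\rho F\,.
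\end{align*}
The second inequality follows from \eqref{eq:w} for wall $j-1$ when $j\ge2$, and from $w_t=X_t$ when $j=1$. By \eqref{eq:gram}, the sum in the definition of $q_t$ is within $k\norm{v_t}^2/n^2\le4/n$ of $\norm{Av_t}^2$. Clipping cannot increase the error, so Lemma~\ref{lem:correct}(c) gives
\begin{align*}
\delta_t(F+\hat f_t)=|F^2-\hat f_t^2|\le h_j^2\big|\norm{AX_t}^2-q_t\big|\le\frac1n+\alpha(4\rho+2\rho^2)F^2\le\frac1n+\frac{55\kappa^2\alpha F^2}{K_j}\,.
\end{align*}
Since $F+\hat f_t\ge\max(\delta_t,F)$, it follows that $\delta_t\le n^{-1/2}+55\kappa^2\alpha F/K_j$. Therefore
\begin{align*}
\sum_{t=s}^{\tau-1}\delta_t^2\le2+6050\kappa^4\alpha^2E_j(I)\le\frac{km}4\,,
\end{align*}
where the last inequality holds for small $c_1$ because $\alpha^2=4000L/m$ and $d\le4Jm$. By Lemma~\ref{lem:hint} with $H=km$, a violation has probability at most $e^{-km/4}\le e^{-2M}$.
\end{proof}

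\paragraph{Step 3: The cost of a good action}
A similar argument applies to the linear piece. No restart is needed, and perceptron steps replace the matrix corrections.

\begin{lemma}\label{lem:linear}
If $c_1$ is small enough, then the following holds with probability at least $1-e^{-d/512}$. If $\norm u\le2$ and $\min_{t\le n}f(X_t)\le h_{J+1}/4$, then
\begin{align*}
N_J\ge B\qquad\text{or}\qquad E_{J+1}\ge\frac{c_1d^2}L\,.
\end{align*}
\end{lemma}

\begin{proof}
Condition on $\xi$ and $A_1,\dots,A_J$. Let $h=h_{J+1}$ and write $f(x)=\max\{g(x),h(\frac12-\ip{u,x})\}$, where $g$ is the maximum of the other pieces. Split by wall $J$ from round $1$.

A hint consists of $kB$ multiples of $n^{-2}$ in $[-2,2]$, at most $4/\alpha^2$ pairs of a round and a sign, and a final round $\tau$. The logarithm of the number of hints is at most
\begin{align*}
L\left(4kB+\frac8{\alpha^2}+1\right)\le\frac{13m}{4000}\le\frac d{1024}\,.
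\end{align*}
To compute the surrogate losses, start with $\hat u=0$. If $X_t$ is appended as the $i$th entry of the list, read the next number as $G_i$, using zero if none is left. For each pair $(t,\sigma)$ in the hint, add $\sigma\alpha w_t/\norm{w_t}$ to $\hat u$, unless $w_t=0$. Let $q_t$ be $\sum_iG_i\ip{v_t,e_i}+\ip{\hat u,w_t}$ clipped to $[-2\norm{X_t},2\norm{X_t}]$, and set $\hat f_t=\max\{g(X_t),h(\frac12-q_t)\}$. The target is $S=\{u':\ip{u',X_\tau}>\norm{X_\tau}/8\}$. The Gaussian tail bound gives $\pi(S)\le e^{-d/128}$.

Suppose that $\norm u\le2$ and $f(X_\tau)\le h/4$ for some $\tau$, while $N_J<B$ and $E_{J+1}<c_1d^2/L$. By \eqref{eq:f}, $\norm{X_\tau}<2$ and $\ip{u,X_\tau}\ge1/4$, so $u\in S$. By \eqref{eq:append} we can arrange that $|G_i-\ip{u,e_i}|\le n^{-2}$ in all rounds. In round $t$, as long as $|\ip{u-\hat u,w_t}|>\alpha\norm{w_t}$, record the sign of this inner product and update $\hat u$. Each update reduces $\norm{u-\hat u}^2$ by at least $\alpha^2$, so there are at most $4/\alpha^2$ updates in total. This defines a hint.

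Both $h(\frac12-\ip{u,X_t})$ and $h(\frac12-q_t)$ are at most $h(\frac12+2\norm{X_t})$. As in Step 2, this shows that $\hat f_t=f(X_t)$ unless $\norm{X_t}<2$ and $f(X_t)\le2\kappa h$. In that case \eqref{eq:w} gives
\begin{align*}
|f(X_t)-\hat f_t|\le h\left(\frac{2\sqrt k}{n^2}+\alpha\norm{w_t}\right)\le\frac1{\sqrt n}+\frac{5\alpha f(X_t)}{K_{J+1}}\,.
\end{align*}
The squared errors sum to at most $2+50\alpha^2E_{J+1}\le d/512$ for small $c_1$. Now apply Lemma~\ref{lem:hint} with $H=d/128$.
\end{proof}

\paragraph{Step 4: Counting chains}
Applying Lemma~\ref{lem:wall} at every level multiplies the cost of wall $j$ by $B^{J-j}$.

\begin{lemma}\label{lem:count}
There is a $c_2>0$ such that, for all slopes satisfying \eqref{eq:slopes}, some regular instance has the following property. With probability at least $3/4$, at least one of these statements holds:
\begin{enumerate}[label=\textit{(\roman*)}]
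\item $f(X_t)>h_{J+1}/4$ for all $t\le n$;
\item $E_{J+1}\ge c_2d^2/L$;
\item $E_j\ge c_2B^{J-j}d^3/L^2$ for some $1\le j\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $M\ge d\ge L/c_0$, the events in Lemmas~\ref{lem:regular}, \ref{lem:wall} and~\ref{lem:linear} hold together with probability at least $3/4$. Suppose that they do, and take $N_j$ disjoint intervals that each contain a $j$-chain. At most $N_{j-1}/B$ of them satisfy the first alternative in Lemma~\ref{lem:wall} and the rest satisfy the second. Hence
\begin{align*}
N_j\le\frac{N_{j-1}}B+\frac{LE_j}{c_1kd^2}\,,\qquad\text{and so}\qquad N_J\le\frac L{c_1kd^2}\sum_{j=1}^JB^{j-J}E_j\,.
\end{align*}
Take $c_2\le c_1$. If \textit{(i)} and \textit{(ii)} fail, then $N_J\ge B$ by Lemma~\ref{lem:linear}. Some $j$ then has $B^{j-J}E_j\ge c_1kBd^2/(JL)$, and \textit{(iii)} follows for small $c_2$ from $kB\ge cd/L$. Averaging over the instance shows that one regular instance has the claimed property.
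\end{proof}

\paragraph{Step 5: Choosing the slopes}
Assume now that $n\ge d^{2J+1}$. The slopes are determined by $h_{J+1}$ and the ratios $K_j$. For part (a) of Theorem~\ref{thm:main}, let
\begin{align*}
K_j=B^{1-(2/3)^{j-1}}\quad(j\le J)\,,\qquad K_{J+1}=\left(\frac{dK_J^2}L\right)^{1/3},\qquad h_{J+1}=\frac{dK_{J+1}}{\sqrt{nL}}\,.
\end{align*}
All ratios are at least one. Using $B\le d$ and $L\ge1$,
\begin{align}\label{eq:h1}
h_1=\frac{dK_{J+1}^2}{\sqrt{nL}}\prod_{j=1}^JK_j\le\frac{d^{J+(2/3)^J}}{\sqrt n}\le d^{-1/18}\,,
\end{align}
so \eqref{eq:slopes} holds because $d$ is large. Let $R=nh_{J+1}$. The identity $K_j^3=BK_{j-1}^2$ for $2\le j\le J$ shows that $B^{J-j}K_j^2/h_j$ is the same for all $j\le J$. Therefore
\begin{align*}
\frac{B^{J-j}d^3K_j^2}{L^2h_j}=\frac{d^3K_J^2}{L^2h_J}=\frac{d^2K_{J+1}^2}{Lh_{J+1}}=R\,.
\end{align*}
By the definition of $E_j$ we have $\Reg_n\ge K_j^2E_j/(2\kappa h_j)$ for all $j\le J+1$. So each of the three statements in Lemma~\ref{lem:count} implies
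\begin{align*}
\Reg_n\ge cR=c\,d^{4/3}B^{\frac23-(\frac23)^J}L^{-5/6}\sqrt n\,.
\end{align*}
Part (a) follows from the bound $B\ge cd^2/(ML)$ in \eqref{eq:par}.

For part (b), let $\lambda\in(0,1]$ be a constant with $4\kappa^2\lambda^2<c_2$ and take
\begin{align*}
K_j=B^{1/2-2^{-j}}\quad(j\le J)\,,\qquad K_{J+1}=\left(\frac{dK_J^2}L\right)^{1/4},\qquad h_{J+1}=\frac{\lambda dK_{J+1}}{\sqrt{nL}}\,.
\end{align*}
All ratios lie in $[1,\sqrt d]$ and $K_2\le d^{1/4}$. Thus $h_1\le d^{J/2+5/4}/\sqrt n\le d^{-1/4}$ and \eqref{eq:slopes} holds. This time $K_j^4=BK_{j-1}^2$ for $2\le j\le J$, which gives
\begin{align*}
\frac{nh_{J+1}^2}{K_{J+1}^2}=\frac{\lambda^2d^2}L\qquad\text{and}\qquad\frac{nh_j^2}{K_j^2}=B^{J-j}\frac{nh_J^2}{K_J^2}=\frac{\lambda^2B^{J-j}d^3}{L^2}\quad(j\le J)\,.
\end{align*}
Since $E_j\le4\kappa^2nh_j^2/K_j^2$, statements \textit{(ii)} and \textit{(iii)} are impossible. Hence, with probability at least $3/4$,
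\begin{align*}
\min_{t\le n}f(X_t)>\frac{h_{J+1}}4=\frac{\lambda\,d^{5/4}B^{\frac14-(\frac12)^{J+1}}}{4L^{3/4}\sqrt n}\,,
\end{align*}
and \eqref{eq:par} completes the proof of Theorem~\ref{thm:main}.

For Corollary~\ref{cor:main}, fix $J$ and let $n=d^p$, with an integer $p\ge2J+1$ so large that the $\poly(d)$ terms are negligible. Because $\beta<2$, the theorem applies for all large $d$. Comparing powers of $d$ gives $\gamma\ge\frac43+(2-\beta)(\frac23-(\frac23)^J)$ in part (a) and $\frac\gamma2\ge\frac54+(2-\beta)(\frac14-(\frac12)^{J+1})$ in part (b). Now let $J\to\infty$.

\section{Discussion}\label{sec:disc}

\paragraph{Constraints}
A regular instance takes values in $[0,1]$ on the ball of radius $2$. A learner confined to that ball is a special case of an unconstrained learner. After rescaling, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} therefore hold for bounded Lipschitz losses on the unit ball.

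\paragraph{Smoothness}
At longer horizons, smoothness does not help. Let $\Lambda=2\kappa h_1$, which bounds the Lipschitz constant of the hard loss, and let $\tilde f(x)=\min_y\{f(y)+\frac12\norm{x-y}^2\}$. Then $\tilde f\in\cF$ has a $1$-Lipschitz gradient, its minimum is zero and $0\le f-\tilde f\le\Lambda^2/2$. The relative entropy between the runs on $f$ and $\tilde f$ is at most $n\Lambda^4/8$. For $n\ge d^{4J+2}$ this is $O(d^{-2/9})$ by \eqref{eq:h1}, and the two regrets of any action sequence differ by $O(\sqrt n)$. By Pinsker's inequality, Theorem~\ref{thm:main}(a) then holds for $\tilde f$ with probability $2/3$ and a smaller constant.

\paragraph{Shorter horizons}
Lemma~\ref{lem:count} needs only $n\ge d$. Take $J=2$ and replace $B$ by any $b\in[1,B]$ in Step 5. Then $h_1\le d^{5/3}b^{7/9}/\sqrt n$, and the regret is at least $d^{4/3}b^{2/9}\sqrt n$ up to logarithms whenever \eqref{eq:slopes} holds. For nearly linear memory and $d^{10/3}\ll n\le d^{44/9}$, optimising $b$ gives $d^{6/7}n^{9/14}$. The separation from the second-order method thus begins no later than about $n=d^{4.5}$.

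\paragraph{Tightness}
We do not prove a matching upper bound, and the exponent $2/3$ may not be the best possible. The argument counts only the information contained in a chain. It does not charge for the repeated passes that may be needed to solve an ill-conditioned linear system in small space. Corollary~\ref{cor:main} shows that attaining the rate $d^{4/3}\sqrt n$ would require $d^{2-o(1)}$ bits. For the rate $d^{1.5}\sqrt n$ it leaves open the range between $d^{7/4}$ and $d^2$.

\appendix

\section{Proof of Lemma~\ref{lem:hint}}\label{app:hint}
Fix one hint, let $\mathcal E$ be the event in the lemma for this hint and put $\Delta_t=f_\theta(X_t)-\hat f_t$. All sums below run over $s\le t<\tau$. Let $\bbQ$ be the law of $(\theta,Y_s,\dots,Y_{\tau-1})$ when $\theta\sim\pi$ and $Y_t=\hat f_t+\zeta_t$, where the $\zeta_t$ are standard Gaussians independent of each other and of $\theta$. Under $\bbQ$ the observations are independent of $\theta$, so $\bbQ(\mathcal E)\le\bbQ(\theta\in S)\le e^{-H}$.

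The density of the true law with respect to $\bbQ$ is $Z=\exp(\sum_t\Delta_t\zeta_t-\frac12\sum_t\Delta_t^2)$. On $\mathcal E$,
\begin{align*}
Z^2\le e^{H/4}\exp\Big(2\sum_t\Delta_t\zeta_t-2\sum_t\Delta_t^2\Big)\,.
\end{align*}
The last exponential has $\bbQ$-expectation one, because $\Delta_t$ is determined by $\theta$ and $\zeta_s,\dots,\zeta_{t-1}$. By Cauchy--Schwarz,
\begin{align*}
\bbP(\mathcal E)=\E_\bbQ[Z\mathbf 1_{\mathcal E}]\le\sqrt{\bbQ(\mathcal E)\,\E_\bbQ[Z^2\mathbf 1_{\mathcal E}]}\le e^{-3H/8}\,.
\end{align*}
A union bound over the hints gives the result.

\section{Proof of Lemma~\ref{lem:correct}}\label{app:correct}
\begin{enumerate}[wide]
\item The function $A\mapsto e^{\ell_A(\Sigma)}$ is the likelihood ratio between $m$ independent $\cN(0,\Sigma/m)$ rows and $m$ independent $\cN(0,\id/m)$ rows. Its expectation under the latter law is one, and Markov's inequality applies.

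\item We may assume that $T\ne0$, since the zero test is always passed. Let $D=-\sigma\alpha\Sigma^{1/2}T\Sigma^{1/2}/(2\norm T_\Sigma)$. Then $\Sigma_+^{-1}=\Sigma^{-1/2}(\id+D)\Sigma^{-1/2}$ and $\norm D_F=\alpha/2\le1/4$, so $\Sigma_+$ is positive definite. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\log\det(\id+D)\ge\tr D-\alpha^2/4$. Therefore
\begin{align*}
\ell_A(\Sigma_+)-\ell_A(\Sigma)
&=\frac m2\left[\log\det(\id+D)+\frac{\sigma\alpha\tr(TA^\top A)}{2\norm T_\Sigma}\right]\\
&\ge\frac m2\left[\frac{\sigma\alpha\tr(T(A^\top A-\Sigma))}{2\norm T_\Sigma}-\frac{\alpha^2}4\right].
\end{align*}
If $\Sigma$ fails $T$ with sign $\sigma$, then the right-hand side is at least $m\alpha^2/8$.

\item For $y\in\{x,w\}$ we have $\norm{yy^\top}_\Sigma=y^\top\Sigma y$. Passing this test means that $|\norm{Ay}^2-y^\top\Sigma y|\le\alpha y^\top\Sigma y$. As $\alpha\le1/2$, it follows that $y^\top\Sigma y\le2\norm{Ay}^2$. In particular,
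\begin{align*}
|w^\top(A^\top A-\Sigma)w|\le2\alpha\norm{Aw}^2\,.
\end{align*}
The third test gives
\begin{align*}
|2x^\top(A^\top A-\Sigma)w|\le\alpha\norm{xw^\top+wx^\top}_\Sigma\le2\alpha\sqrt{x^\top\Sigma x\cdot w^\top\Sigma w}\le4\alpha\norm{Ax}\norm{Aw}\,.
\end{align*}
Combine these bounds with the identity $\norm{Ax}^2=\norm{Av}^2+2x^\top A^\top Aw-w^\top A^\top Aw$.
\end{enumerate}

\section{Concentration bounds}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
An $m\times d$ matrix $W$ with independent standard Gaussian entries satisfies $\bbP(\norm W>\sqrt m+\sqrt d+y)\le e^{-y^2/2}$ \citep[Theorem II.13]{DS01}. Taking $y=\sqrt d$ shows that $\norm{A_j}\le3\sqrt{d/m}\le\kappa$ except with probability $e^{-d/2}$. Gaussian concentration for the norm gives $\bbP(\norm u>2)\le e^{-d/2}$.

Given the matrices, $d\norm{\Pi u}^2$ is chi-squared with $q\ge d-Jm\ge d/2$ degrees of freedom. By \citet[Lemma 1]{LM00}, $\bbP(\chi^2_q\le q-2\sqrt{qy})\le e^{-y}$. With $y=q/16$ this yields $\bbP(\norm{\Pi u}<1/2)\le e^{-d/32}$. A union bound finishes the proof.
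\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
The event is empty unless the $x_i$ are linearly independent. In that case let $e_1,\dots,e_k$ be their Gram--Schmidt basis and let $r_i>0$ be the distance from $x_i$ to the span of its predecessors. The vectors $A_je_i$ are independent with law $\cN(0,\id/m)$, and $A_jx_i-r_iA_je_i$ is determined by $A_je_1,\dots,A_je_{i-1}$. Given these, the inequality $5\norm{A_jx_i}<r_i$ confines $A_je_i$ to a ball of radius $1/5$ in $\R^m$. The density of $A_je_i$ is at most $(m/2\pi)^{m/2}$ and the unit ball has volume at most $(2\pi e/m)^{m/2}$. The conditional probability is therefore at most $(\sqrt e/5)^m\le e^{-m}$. Multiplying over $i\le k$ gives the claim.
\end{proof}

\end{document}
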